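\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal insider control of SPDEs:\\ maximum principles with an operator--noise coupling term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider insider control of a semilinear SPDE with Brownian and Poisson noise on a bounded domain. The control depends on time and space, and it enters both the noise and an integro-differential operator. The operator is uniformly elliptic in divergence form, with an integral part of finite variation type. The coefficients are Lipschitz and $C^1$ in the state. We find that an optimal control must maximize the Hamiltonian by an explicit margin, which couples the change in the operator to the change in the Brownian coefficient.
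\begin{itemize}
\item We prove a necessary maximum principle with this coupling term. It needs no convexity of the control set and no differentiability in the control.
\item We prove a sufficient maximum principle without joint concavity of the Hamiltonian. It assumes a strict form of the same inequality with a regular multiplier, a concave terminal payoff, and semiconcavity in the state. It gives global optimality for short horizons or under strong concavity in the state, and local optimality under a compactness condition.
\item Under the same semiconcavity, concavity and compactness conditions, the coupling term is exact for switching to one alternative control on spatially thin sets.
\end{itemize}
The necessary principle is obtained from thin layers that move with the Brownian path. An example shows that the new term can rule out a control which strictly maximizes the Hamiltonian.
\end{abstract}

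\section{Introduction}

Let $T>0$ and let $D\subset\R^d$ be bounded and open. The state $Y=Y^u$ of our system solves
\begin{align}\label{state}
dY(t,x)={}&[A_uY(t,x)+a(t,x,Y(t,x),u,Z)]dt+b(t,x,Y(t,x),u,Z)\,dB(t)\nonumber\\
&+\int_{\R}c(t,x,Y(t-,x),u,Z,\zeta)\tilde N(dt,d\zeta);\qquad (t,x)\in(0,T)\times D,
\end{align}
where $u=u(t,x,Z)$. We prescribe $Y(0)=\xi\in L^2(D)$, and $Y=Y_\partial$ outside $D$ for a deterministic $Y_\partial\in H^1((0,T)\times\R^d)$. The $m$-dimensional Brownian motion $B$ and the independent Poisson random measure $N$, with L\'evy measure $\nu$, live on a filtered probability space $(\Omega,\mathbb F,P)$ with the usual conditions. The operator is
\begin{equation}\label{op}
A_u\varphi=\dv(\sigma\nabla\varphi)+\beta\cdot\nabla\varphi+I_u\varphi,\qquad
I_u\varphi(x)=\int_{\R^d\setminus\{0\}}\{\varphi(x+x')-\varphi(x)\}\gamma(x')\,\nu_0(dx'),
\end{equation}
where $\sigma$, $\beta$ and $\gamma(x')$ are functions of $(t,x,u,Z)$.

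The real random variable $Z$ is the inside information, known to the controller from time $0$. The set $\U$ of control values is any separable metric space. The set $\A$ of admissible controls consists of all $\U$-valued fields $u(t,x,z,\omega)$ that are jointly $\mathbb F$-predictable in $(t,\omega)$ and Borel in $(x,z)$. The performance of $u\in\A$ is
\[
J(u)=\E\Big[\int_0^T\!\!\int_Dh(t,x,Y(t,x),u(t,x,Z),Z)\,dx\,dt+\int_Dk(x,Y(T,x),Z)\,dx\Big].
\]

\begin{problem}\label{P1}
Maximize $J(u)$ over $u\in\A$.
\end{problem}

Draouil and \O ksendal \cite{DO2} introduced this type of problem, using the Donsker delta method of \cite{DO1}. Their sufficient principle (Theorem 4.1 there) assumes that the Hamiltonian $H$ is jointly concave in the state and the control. Their necessary principle (Theorem 5.1 there) gives $\partial H/\partial u=0$, assuming that convex perturbations are admissible and that the state is differentiable along them. Principles of the same kind for controlled convection--diffusion operators appear in \cite{ATZ,AZ}.

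For non-convex control sets, Peng's principle \cite{P} has been extended to SPDEs with uncontrolled differential operators in \cite{DM,FHT,SW}. Zhou \cite{Zh} treats linear SPDEs with controlled operators and controls that do not depend on $x$. The result closest to ours is deterministic. Lou \cite[Theorem 1.1]{L} showed that when the leading coefficient of a parabolic equation is controlled, $H$ is maximized with an explicit margin. For elliptic equations see \cite{LY}, and \cite{W}, which also describes earlier work of Raitums.

We show that a new margin appears when the operator and the noise are controlled together. In the simplest case, $\sigma=\frac12\mathrm{Id}$, an optimal control $\hat u$ with adjoint process $p$ satisfies
\begin{equation}\label{simple}
H(\hat u)-H(v)\ \ge\ |p|\;|\beta(v)-\beta(\hat u)|\;|b(v)-b(\hat u)|.
\end{equation}
The general inequality is Theorem \ref{nec}. It reduces to Lou's formula when there is no noise and $\beta=\gamma=0$. Lou's margin vanishes in the situation of \eqref{simple}, and to our knowledge the coupling has not been observed before. Theorem \ref{suff} is the corresponding sufficient principle. It applies when the margin is positive, a case that joint concavity excludes. Theorem \ref{exact} shows that the margin is exact for switching to one alternative control, under additional concavity and compactness conditions. In particular, the jumps do not contribute to it.

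Laminated perturbations are a classical tool in homogenization \cite{T}, and \cite{L,LY} use them for maximum principles. The new step here is to let the layers move with $B$. In the sufficient principle we add an energy identity to the performance functional, in the spirit of Krotov's method \cite{K} and of the translation method \cite{T}.

Our class of operators is more specific than the one in \cite{DO2}. We do not treat a controlled second order coefficient in non-divergence form, nor controls that are required to be independent of $x$.

\section{The Donsker delta functional and the parametrized problem}

We assume that $P(Z\in dz\,|\,\mathcal F_t)=M(t,z)dz$ for $t\le T$, where $M\ge0$ is jointly measurable and $M(\cdot,z)$ is a c\`adl\`ag square integrable martingale for each $z$. In the notation of \cite{DO1,DO2},
\[
M(t,z)=\E[\delta_Z(z)\,|\,\mathcal F_t].
\]
No Malliavin derivative of $\delta_Z$ is needed.

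All coefficients are jointly measurable and may be random. They are predictable, except for $k$, which is $\mathcal F_T$-measurable. The following hold throughout, uniformly in all arguments.
\begin{itemize}
\item[(A1)] The matrix $\sigma$ is symmetric with eigenvalues in $[K^{-1},K]$. Moreover $|\beta|,|\gamma|\le K$ and $\int(1\wedge|x'|)\nu_0(dx')<\infty$.
\item[(A2)] The functions $a,b,c$ are $C^1$ in the state variable $y$. The values of $a,b$ at $y=0$ and the derivatives $a_y,b_y$ are bounded by $K$. The value of $c$ at $y=0$ and $c_y$ are bounded by $\bar c(\zeta)$, where $\int\bar c^2d\nu\le K^2$.
\item[(A3)] The functions $h,k$ are $C^1$ in $y$ and bounded at $y=0$. Either $h_y,k_y$ are bounded, or they grow at most linearly in $y$ and $M$ is bounded.
\end{itemize}

As in \cite{DO2}, we solve \eqref{state} with a parameter $z$ in place of $Z$ and then substitute $z=Z$. Conditioning gives $J(u)=\int_\R j(u)(z)dz$, for instance when $h,k$ are bounded, where
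\[
j(u)(z)=\E\Big[\int_0^T\!\!\int_DM(t,z)h(t,x,Y,u,z)\,dx\,dt+\int_DM(T,z)k(x,Y(T),z)\,dx\Big].
\]

\begin{problem}\label{P2}
For fixed $z$, maximize $j(u)=j(u)(z)$ over $u\in\A$.
\end{problem}

We state our theorems for Problem \ref{P2} and drop $z$ from the notation. Put
\[
\dist(u,\hat u)=\operatorname*{ess\,sup}_{t,\omega}\,\big|\{x\in D:u(t,x)\ne\hat u(t,x)\}\big|.
\]
We call $\hat u$ \emph{locally optimal} if $j(u)\le j(\hat u)$ whenever $\dist(u,\hat u)$ is small enough.

The results carry over to Problem \ref{P1} with bounded $h,k$. A control that solves Problem \ref{P2} for a.e.\ $z$ solves Problem \ref{P1}. Conversely, a solution of Problem \ref{P1} maximizes the integral of $j(u)(z)$ over each set $S_n=\{|z|\le n:\E M(T,z)^2\le n\}$. This is a problem of type \ref{P2} on $\Omega\times S_n$ with the filtration $\mathcal F_t\otimes\mathcal B(S_n)$. Our proofs allow such a filtration, so Theorem \ref{nec} holds on this product space.

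\medskip
\noindent\textbf{Notation and standard estimates.}
Let $\Theta=(0,T]\times D\times\Omega$ and $d\mu=dt\,dx\,dP$. In integrands, c\`adl\`ag processes are replaced by their left limits. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ or $L^2(\mu\otimes\nu)$, $|\cdot|_2$ for that of $L^2(D)$, and $|\cdot|_\nu$ for that of $L^2(\nu)$. The space $V=H^1_0(D)$ has the norm $|\nabla\varphi|_2$, its elements are extended by zero, and $\|F\|_*^2=\E\int_0^T|F|_{V^*}^2dt$. The embedding $L^2(D)\subset V^*$ is compact. Let $\Pi_n$ be the projection on the span $V_n$ of the first $n$ eigenfunctions of the Dirichlet Laplacian. It is orthogonal in each of $V$, $L^2(D)$ and $V^*$.

Put $\bar I\varphi(x)=\int|\varphi(x+x')-\varphi(x)|\nu_0(dx')$. Since $|\varphi(\cdot+x')-\varphi|_2\le\min(|x'||\nabla\varphi|_2,2|\varphi|_2)$, for every $\delta>0$ we have
\begin{equation}\label{Ibar}
|\bar I\varphi|_2\le\delta|\nabla\varphi|_2+C_\delta|\varphi|_2,\qquad\varphi\in V.
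\end{equation}
Hence the operators $A_u:V\to V^*$ are uniformly bounded, and
\begin{equation}\label{coerc}
2\langle A_u\varphi,\varphi\rangle\le-K^{-1}|\nabla\varphi|_2^2+C|\varphi|_2^2 .
\end{equation}

We use the variational theory of \cite{GK,G} in the following form. An equation with such an operator, Lipschitz nonlinearities and square integrable free terms has a unique solution $X$. This solution is c\`adl\`ag in $L^2(D)$, it satisfies $\E\sup_t|X|_2^2+\|\nabla X\|^2<\infty$, and It\^o's formula holds for $|X|_2^2$. In particular \eqref{state} is well posed. Suppose that $X(0)=0$ and
\begin{equation}\label{gen}
dX=[A_uX+\tilde a+F^1]dt+[\tilde b+F^2]dB+\int_\R[\tilde c+F^3]\tilde N(dt,d\zeta),
\end{equation}
with $|\tilde a|,|\tilde b|,|\tilde c|_\nu\le K|X|$. Then \eqref{coerc} and Gronwall's lemma give, with $C$ independent of $u$,
\begin{equation}\label{energy}
\sup_t\E|X(t)|_2^2+\|\nabla X\|^2\le C(\|F^1\|_*^2+\|F^2\|^2+\|F^3\|^2).
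\end{equation}

\section{The Hamiltonian and the coupling term}

Fix $\hat u\in\A$ with state $\hat Y$. We suppress $(t,x,\omega)$, and a hat on a coefficient means evaluation at $(\hat Y,\hat u)$. Define the \emph{Hamiltonian} by
\begin{align*}
H(\varphi,v)&=H^0(\varphi(x),v)-\nabla p\cdot\sigma(v)\nabla\varphi+p\,[\beta(v)\cdot\nabla\varphi+I_v\varphi],\\
H^0(y,v)&=Mh(y,v)+p\,a(y,v)+q\cdot b(y,v)+\int_\R r(\zeta)c(y,v,\zeta)\nu(d\zeta).
\end{align*}
This is the Hamiltonian of \cite{DO2} with the second order term integrated by parts. The \emph{adjoint processes} $(p,q,r)$ solve the backward SPDE
\begin{equation}\label{bspde}
dp=-[A_{\hat u}^*p+\hat H^0_y]dt+q\,dB+\int_\R r\,\tilde N(dt,d\zeta),\qquad p(T)=M(T)\hat k_y,\qquad p|_{\partial D}=0,
\end{equation}
in the transposition sense. This means that they are predictable, $p$ is $V$-valued, $\|\nabla p\|+\|q\|+\|r\|<\infty$, and
\begin{equation}\label{dual}
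\int M\hat h_yX\,d\mu+\E\int_DM(T)\hat k_yX(T)\,dx=\E\int_0^T\langle F^1,p\rangle dt+\int\Big(q\cdot F^2+\int_\R rF^3d\nu\Big)d\mu
\end{equation}
whenever $X$ solves \eqref{gen} with $u=\hat u$ and $(\tilde a,\tilde b,\tilde c)=(\hat a_y,\hat b_y,\hat c_y)X$. By \eqref{energy} and the Riesz theorem there is exactly one such triple. By It\^o's product rule, any square integrable variational solution of \eqref{bspde} coincides with it.

For a control value $v$ write $\Delta b(v)=b(\hat Y,v)-b(\hat Y,\hat u)$. Define $\Delta H(v)$, $\Delta\sigma(v)$, $\Delta I_v$ and so on in the same way. Put
\begin{gather*}
\alpha(v)=\Delta\sigma\,\nabla\hat Y,\qquad \ell(v)=p\,\Delta\beta-\Delta\sigma\,\nabla p,\qquad a_0(v)=\Delta\beta\cdot\nabla\hat Y+\Delta I_v\hat Y+\Delta a,\\
\varrho(v)^2=|\alpha|^2+|a_0|^2+|\Delta b|^2+|\Delta c|_\nu^2+|\Delta H^0_y|^2+p^2\|\Delta\gamma\|^2_{L^\infty(\nu_0)}.
\end{gather*}
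Thus $\varrho(v)$ measures how much the coefficients change when $\hat u$ is replaced by $v$. For $v\in\A$ we have $\ell,\varrho\in L^2(\mu)$ and $\Delta H\in L^1(\mu)$.

Let $\ell'=\sigma(v)^{-1/2}\ell$ and $\alpha'=\sigma(v)^{-1/2}\alpha$. The \emph{coupling term} is
\begin{equation}\label{E}
\cE(v)=\tfrac12\Big(|\ell'|\sqrt{|\alpha'|^2+2|\Delta b|^2}-\ell'\cdot\alpha'\Big)\ \ge0 .
\end{equation}
For $\lambda>0$ and $g\in\R^d$ we also put
\[
\cE_\lambda(v)=\frac{|\ell'-\lambda\alpha'|^2}{4\lambda}+\frac\lambda2|\Delta b|^2,\qquad Q_v(g)=g\cdot(\sigma(v)g+\alpha)-\tfrac12|\Delta b|^2 .
\]

\begin{lemma}\label{alg}
We have $\cE_\lambda(v)=\sup_g\{\ell\cdot g-\lambda Q_v(g)\}$ and $\cE(v)=\inf_{\lambda>0}\cE_\lambda(v)$. For $v\in\A$ there is a predictable $g^*\in L^2(\mu)$ with $Q_v(g^*)=0$ and $\ell\cdot g^*=\cE(v)$.
\end{lemma}

\dproof
Put $s=(|\alpha'|^2+2|\Delta b|^2)^{1/2}$. Then $Q_v(g)=|\sigma(v)^{1/2}g+\alpha'/2|^2-s^2/4$. Completing the square shows that the supremum is
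\[
\frac{|\ell'|^2}{4\lambda}+\frac{\lambda s^2}4-\frac{\ell'\cdot\alpha'}2=\cE_\lambda(v),
\]
and the infimum of this over $\lambda$ is \eqref{E}. Take $g^*=\frac12\sigma(v)^{-1/2}(s\,\mathbf e-\alpha')$, where $\mathbf e=\ell'/|\ell'|$ if $\ell'\ne0$ and $\mathbf e$ is a fixed unit vector otherwise.
\fproof

For $u\in\A$ the difference $X=Y^u-\hat Y$ solves
\begin{equation}\label{X}
dX=[A_uX+\dv\alpha(u)+a_0(u)+\tilde a]dt+[\Delta b(u)+\tilde b]dB+\int_\R[\Delta c(u)+\tilde c]\tilde N(dt,d\zeta),
\end{equation}
where $\tilde a=a(Y^u,u)-a(\hat Y,u)$, and likewise for $\tilde b,\tilde c$. By It\^o's formula there is $C_0=C_0(K,\nu_0)$ such that
\[
\E|X(t)|_2^2+\frac1{2K}\E\int_0^t|\nabla X|_2^2\,ds\le C_0\,\E\int_0^t(|X|_2^2+|\varrho(u)|_2^2)\,ds .
\]
Consequently
\begin{equation}\label{Xest}
\|\nabla X\|^2\le2KC_0(\|X\|^2+\|\varrho(u)\|^2),\qquad\|X\|^2\le C_0Te^{C_0T}\|\varrho(u)\|^2 .
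\end{equation}

\begin{lemma}\label{ident}
For every $u\in\A$,
\begin{equation}\label{id}
j(u)-j(\hat u)=\int\big[\Delta H(u)+\ell(u)\cdot\nabla X+p\,\Delta I_uX+R\big]d\mu+R_T,
\end{equation}
where
\begin{align*}
R&=H^0(Y^u,u)-H^0(\hat Y,u)-\hat H^0_yX,\\
R_T&=\E\int_DM(T)\big[k(Y^u(T))-k(\hat Y(T))-\hat k_yX(T)\big]dx .
\end{align*}
\end{lemma}

\dproof
Apply \eqref{dual} with
\begin{gather*}
F^1=(A_u-A_{\hat u})Y^u+a(Y^u,u)-\hat a-\hat a_yX,\\
F^2=b(Y^u,u)-\hat b-\hat b_yX,\qquad F^3=c(Y^u,u)-\hat c-\hat c_yX.
\end{gather*}
This gives
\[
j(u)-j(\hat u)=\int\big[H^0(Y^u,u)-\hat H^0-\hat H^0_yX+\ell(u)\cdot\nabla Y^u+p\,\Delta I_uY^u\big]d\mu+R_T .
\]
Now insert $Y^u=\hat Y+X$ and use $\Delta H=\Delta H^0+\ell\cdot\nabla\hat Y+p\,\Delta I_u\hat Y$.
\fproof

\section{A sufficient-type maximum principle without joint concavity}

We first explain why joint concavity must be given up. Suppose that $\U$ is convex and that $H$ is concave in $(\varphi,v)$ at a point $(t,x,\omega)$. Take a test function $\varphi$ with $\varphi(x)=0$. The midpoint inequality for $(s\varphi,v)$ and $(-s\varphi,\hat u)$, with $s\to\pm\infty$, gives $\ell\cdot\nabla\varphi(x)+p\,\Delta I_v\varphi(x)=0$. Replace $\varphi$ by $\delta\varphi(x+(\cdot-x)/\delta)$ and let $\delta\to0$. We get $\ell(v)=0$, and so $\cE(v)=0$. For example, if $\sigma$ is not controlled, the concavity hypothesis of \cite[Theorem 4.1]{DO2} forbids any control of $\beta$ where $p\ne0$.

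A \emph{multiplier} is a predictable field $\lambda>0$ that is $C^1$ in $(t,x)$, with $\lambda+|\partial_t\lambda|+|\nabla\lambda|$ bounded by a constant. For $\varepsilon\in(0,\infty]$ put
\[
\mathcal J_\varepsilon(v)=\frac12\int_\R|\Delta c(v)|\,(|\Delta c(v)|\wedge\varepsilon)\,d\nu .
\]
Note that $\mathcal J_\varepsilon(v)\to0$ as $\varepsilon\to0$. For the local statement we use the following condition on $\hat u$.
\begin{itemize}
\item[(R)] For a.e.\ $(t,\omega)$, the entries of $\hat\sigma(t,\cdot)$ and $\hat\beta(t,\cdot)$ lie in one fixed compact subset of $L^1(D)$.
\end{itemize}
This holds, for instance, if their total variations in $x$ are uniformly bounded.

\begin{theorem}[Sufficient-type maximum principle]\label{suff}
Assume (A1)--(A3). Let $\hat u\in\A$ and $\A'\subset\A$. Suppose that there are a multiplier $\lambda$ and constants $\Lambda\in\R$, $\eta,L>0$, $\varepsilon\in(0,\infty]$ such that the following hold, the last two $\mu$-a.e.\ for each $u\in\A'$:
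\begin{enumerate}
\item $k$ is concave in $y$;
\item $y\mapsto H^0(y,u)-\Lambda y^2$ is concave;
\item $|\ell(u)|\le L\varepsilon$ (no restriction if $\varepsilon=\infty$), and
\begin{equation}\label{strict}
\Delta H(u)+\cE_\lambda(u)+\lambda\mathcal J_\varepsilon(u)\le-\eta\,\varrho(u)^2 .
\end{equation}
\end{enumerate}
Then there is $C_1$, depending only on $K,\nu_0,\eta,L$ and the bound of the multiplier, such that
\begin{equation}\label{garding}
j(u)-j(\hat u)\le-\frac\eta2\|\varrho(u)\|^2+(\Lambda+C_1)\|Y^u-\hat Y\|^2,\qquad u\in\A'.
\end{equation}
In particular, $j(u)\le j(\hat u)$
\begin{itemize}
\item[(a)] for all $u\in\A'$, if $(\Lambda+C_1)C_0Te^{C_0T}\le\eta/2$;
\item[(b)] for all $u\in\A'$ with $\dist(u,\hat u)$ small enough, if (R) holds.
\end{itemize}
\end{theorem}

Case (a) covers short horizons, and it covers every horizon if $\Lambda\le-C_1$.

\medskip
\dproof
Fix $u\in\A'$ and write $X=Y^u-\hat Y$, $\varrho=\varrho(u)$. Call a term \emph{negligible} if, for every $\delta>0$, it is bounded by $\delta\|\varrho\|^2+C_\delta\|X\|^2$, where $C_\delta$ depends only on $\delta$ and the data listed for $C_1$. By \eqref{Ibar} and \eqref{Xest}, the terms
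\begin{equation}\label{negl}
\|X\|\big(\|X\|+\|\nabla X\|+\|\bar IX\|+\|\varrho\|\big)\qquad\text{and}\qquad\|\bar IX\|\,\|\varrho\|
\end{equation}
are negligible.

\emph{Step 1: a weighted energy inequality.}
Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(y)=(1-2|y|/\varepsilon)^+$. Then $0\le\Psi(y)\le y^2/2$ and $|\Psi'(y)|\le|y|$. Put $\mathcal T(y,s)=\Psi(y+s)-\Psi(y)-\Psi'(y)s$. Since $0\le\Psi''\le1$ and $\int_\R\Psi''=\varepsilon/2$,
\begin{equation}\label{taylor}
0\le\mathcal T(y,s)\le\tfrac12|s|(|s|\wedge\varepsilon),\qquad|\partial_s\mathcal T(y,s)|\le|s| .
\end{equation}
It\^o's formula and \eqref{X} give
\begin{align}\label{ito}
\E\int_D\lambda(T)\Psi(X(T))dx=\int\Big\{&\partial_t\lambda\,\Psi(X)-\nabla(\lambda\Psi'(X))\cdot(\sigma(u)\nabla X+\alpha)\nonumber\\
&+\lambda\Psi'(X)\big(\beta(u)\cdot\nabla X+I_uX+a_0+\tilde a\big)\nonumber\\
&+\frac\lambda2\Psi''(X)|\Delta b+\tilde b|^2+\lambda\int_\R\mathcal T(X,\Delta c+\tilde c)\,d\nu\Big\}d\mu .
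\end{align}
To justify this, apply the one-dimensional formula to $\lambda(t,x)\Psi(\Pi_nX(t,x))$, take expectations and integrate in $x$. As $n\to\infty$, we have $\Pi_nX\to X$ and $\Pi_n(\lambda\Psi'(\Pi_nX))\to\lambda\Psi'(X)$ in $L^2(dt\,dP;V)$, because $\Psi''$ is bounded and continuous. The projected noise coefficients converge in $L^2$. Hence every term passes to the limit.

The left side of \eqref{ito} is nonnegative. Using $|\tilde a|,|\tilde b|,|\tilde c|_\nu\le K|X|$ together with \eqref{negl} and \eqref{taylor}, we obtain
\begin{equation}\label{step1}
0\le\int\big\{-\lambda\Psi''(X)Q_u(\nabla X)+\lambda\mathcal J_\varepsilon(u)\big\}d\mu+\text{a negligible term}.
\end{equation}

\emph{Step 2: proof of \eqref{garding} and (a).}
In \eqref{id} we have $R_T\le0$, $R\le\Lambda X^2+\varrho|X|$ and $|p\,\Delta I_uX|\le\varrho\,\bar IX$. Lemma \ref{alg} and $\cE_\lambda\ge0$ give
\[
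\ell\cdot\nabla X-\lambda\Psi''(X)Q_u(\nabla X)\le\Psi''(X)\cE_\lambda+(1-\Psi''(X))|\ell||\nabla X|\le\cE_\lambda+2L|X||\nabla X| .
\]
Adding \eqref{step1} to \eqref{id} therefore yields
\[
j(u)-j(\hat u)\le\int\big[\Delta H+\cE_\lambda+\lambda\mathcal J_\varepsilon\big]d\mu+\Lambda\|X\|^2+\text{a negligible term}.
\]
Now \eqref{strict}, with $\delta=\eta/2$, gives \eqref{garding}. Part (a) follows from \eqref{Xest}.

\emph{Step 3: proof of (b).}
Let $\delta\in(0,1)$. It suffices to find $\delta'>0$ such that $\dist(u,\hat u)\le\delta'$ implies $\|X\|\le C\delta\|\varrho\|$, with $C$ independent of $\delta$ and $u$. We use a slicing argument in frequency. Put
\[
\mathfrak a_u(\varphi,\psi)=\int_D\nabla\varphi\cdot(\psi\beta(u)-\sigma(u)\nabla\psi)\,dx .
\]
By \eqref{Ibar} we can choose $n_0$ so that $|\varphi|_2+|\bar I\varphi|_2\le\delta|\nabla\varphi|_2$ whenever $\Pi_{n_0}\varphi=0$. Suppose $n_i$ has been chosen. By (R) and (A1), the functionals $\mathfrak a_{\hat u}(\cdot,\psi)$ with $\psi\in V_{n_i}$ and $|\nabla\psi|_2\le1$ lie in a compact subset of $V^*$ that does not depend on $(t,\omega)$. So there is $n_{i+1}>n_i$ with
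\begin{equation}\label{tail}
|\mathfrak a_{\hat u}((1-\Pi_{n_{i+1}})\varphi,\psi)|\le\delta|\nabla\varphi|_2|\nabla\psi|_2,\qquad\varphi\in V,\ \psi\in V_{n_i}.
\end{equation}
Stop at an index $s\ge\delta^{-2}$. Since $V_{n_s}$ is finite-dimensional, there is $\delta'>0$ such that
\begin{equation}\label{thin}
|\one_O\psi|_2\le\delta|\psi|_2,\qquad|\one_O\nabla\psi|_2\le\delta|\nabla\psi|_2\qquad\text{for }\psi\in V_{n_s},\ |O|\le\delta'.
\end{equation}
By duality, also $|\Pi_n(\one_O\varphi)|_2\le\delta|\varphi|_2$ for $n\le n_s$.

Let $\dist(u,\hat u)\le\delta'$. By orthogonality there is $i<s$ such that $X'=(\Pi_{n_{i+1}}-\Pi_{n_i})X$ satisfies $\|\nabla X'\|\le\delta\|\nabla X\|$. Put
\[
\psi=\Pi_{n_i}X,\qquad\mathsf m=\delta|\nabla X|_2+\delta|\varrho|_2+|\nabla X'|_2 .
\]
The fields $\Delta\sigma,\Delta\beta,\alpha,a_0,\Delta b,\Delta c$ vanish outside $\{u\ne\hat u\}$. We estimate their contributions, including $\mathfrak a_u-\mathfrak a_{\hat u}$, by \eqref{thin}. We estimate $\mathfrak a_{\hat u}(X-\psi-X',\psi)$ by \eqref{tail}, and $I_u(X-\psi)$ by the choice of $n_0$. With Poincar\'e's inequality this gives
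\begin{gather*}
|\langle A_u(X-\psi)+\dv\alpha+a_0,\psi\rangle|\le C\mathsf m|\nabla\psi|_2,\qquad|X|_2\le|\psi|_2+\mathsf m,\\
|\Pi_{n_i}\Delta b|_2^2+\int_\R|\Pi_{n_i}\Delta c|_2^2\,d\nu\le\mathsf m^2 .
\end{gather*}
Project \eqref{X} by $\Pi_{n_i}$ and apply It\^o's formula to $|\psi|_2^2$. By \eqref{coerc}, Gronwall's lemma and \eqref{Xest},
\[
\sup_t\E|\psi(t)|_2^2\le C\,\E\int_0^T\mathsf m^2dt\le C\delta^2\|\varrho\|^2 .
\]
Hence $\|X\|\le C\delta\|\varrho\|$.
\fproof

\section{A necessary-type maximum principle for arbitrary control sets}

We now come to the main result. It uses only the standing assumptions.

\begin{theorem}[Necessary-type maximum principle]\label{nec}
Assume (A1)--(A3), and let $\hat u$ be optimal, or only locally optimal, for Problem \ref{P2}. Then for every $v\in\A$,
\begin{equation}\label{main}
H(\hat Y,\hat u)-H(\hat Y,v)\ \ge\ \cE(v)\qquad\mu\text{-a.e.},
\end{equation}
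where $\cE$ is given by \eqref{E}. If the coefficients are continuous in the control, then outside one null set \eqref{main} holds for all $v\in\U$.
\end{theorem}

The proof needs two lemmas and a proposition. For $\theta\in(0,1)$, let $\chi$ be the $1$-periodic function that equals $\one_{[0,\theta)}$ on $[0,1)$. Put $W(s)=\int_0^s(\chi-\theta)$, so that $|W|\le1$. Define the cone
\[
\mathcal C=\{(g,f,\kappa)\in\R^d\times\R^d\times\R^m:\ 2\,g\cdot f=|\kappa|^2\}.
\]

\begin{lemma}[Layers moving with $B$]\label{layer}
Let $(g,f,\kappa)\in\mathcal C$ with $g\ne0$. Put $s_n=n(g\cdot x+\kappa\cdot B(t))$ and $w=W(s_n)/n$. Then, in the sense of distributions in $x$,
\[
\nabla w=(\chi(s_n)-\theta)g,\qquad dw=\dv\big((\chi(s_n)-\theta)f\big)dt+(\chi(s_n)-\theta)\kappa\,dB .
\]
\end{lemma}

\dproof
Suppose first that $W$ is smooth, and write $W'$ for $\chi-\theta$. It\^o's formula gives $dw=\frac n2|\kappa|^2W''(s_n)dt+W'(s_n)\kappa\,dB$. On the other hand,
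\[
\dv(W'(s_n)f)=n(g\cdot f)W''(s_n)=\tfrac n2|\kappa|^2W''(s_n).
\]
The weak form of the resulting identity contains only $W$ and $W'$. Now mollify the given $W$. The mollified derivatives converge boundedly outside a countable set. Since $g\ne0$, for each $(t,\omega)$ the phase $s_n$ lies in this set only for a null set of $x$. So we may pass to the limit.
\fproof

The next lemma will show that oscillations created by a jump die out too quickly to be exploited.

\begin{lemma}\label{weak}
Let $A_n(t)$ be deterministic operators of the form \eqref{op} that satisfy (A1) uniformly in $n$. Let $y_n'=A_ny_n$ on $[\tau,T]$, with zero boundary values and $y_n(\tau)=\psi_n$. Then
\[
\sup_t|y_n(t)|_2^2+\int_\tau^T|\nabla y_n|_2^2\,ds\le C|\psi_n|_2^2 .
\]
If $\psi_n\to0$ weakly in $L^2(D)$, then $|y_n(t)|_2^2+\int_t^T|\nabla y_n|_2^2\,ds\to0$ for every $t\in(\tau,T]$.
\end{lemma}

\dproof
The bound follows from \eqref{coerc}. For the limit, take $\tau=0$. After subtracting a constant from $A_n$, we may assume that $|y_n|_2$ is nonincreasing. The functions $\mathsf m_n=|\nabla y_n|_2$ are bounded in $L^2(0,T)$, and
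\[
|y_n(s)|_2^2\le\mathsf m_n(s)|y_n(s)|_{V^*}\le\mathsf m_n(s)\Big(|\psi_n|_{V^*}+C\int_0^s\mathsf m_n\Big).
\]
Divide by $s$ and integrate over $(\delta,t)$. The inequalities of Cauchy--Schwarz and Hardy give
\[
|y_n(t)|_2^2\,\log(t/\delta)\le C\delta^{-1/2}|\psi_n|_{V^*}+C .
\]
By compactness $|\psi_n|_{V^*}\to0$. Letting $n\to\infty$ and then $\delta\to0$, we get $|y_n(t)|_2\to0$. Finally apply the first bound on $[t,T]$.
\fproof

For $v\in\A$ and a predictable set $E\subset\Theta$, let $u_E$ be the control that equals $v$ on $E$ and $\hat u$ elsewhere.

\begin{prop}\label{var}
Let $\hat u,v\in\A$ and let $G\subset\Theta$ be predictable. There are predictable sets $E_\theta\subset G$ with $\dist(u_{E_\theta},\hat u)\le2\theta|D|$ such that
\[
\lim_{\theta\to0}\frac{j(u_{E_\theta})-j(\hat u)}\theta=\int_G[\Delta H(v)+\cE(v)]\,d\mu .
\]
\end{prop}

\dproof
We may assume $G=\Theta$: replace $v$ by $u_G$, and intersect the resulting sets with $G$. Below, $\alpha,\ell,a_0,\Delta b,\Delta c$ are evaluated at $v$. In Steps 1--4, $\theta$ is fixed and $n\to\infty$. Constants $C$ depend on neither $\theta$ nor $n$, and $O(1/n)$ denotes a field bounded by $C_\theta/n$.

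\emph{Step 1: choice of the layers.}
Take $g^*$ from Lemma \ref{alg} and put $f^*=\sigma(v)g^*+\alpha$ and $\kappa^*=\Delta b$. The equation $Q_v(g^*)=0$ says exactly that $(g^*,f^*,\kappa^*)$ takes values in $\mathcal C$.

Points with $g\ne0$ are dense in $\mathcal C$. Indeed, $g=0$ forces $\kappa=0$. If $f\ne0$, then $(0,f,0)$ is the limit of $(sf,f,\sqrt{2s}|f|\mathbf e)$ as $s\downarrow0$, for a unit vector $\mathbf e\in\R^m$. The origin is a limit of points $(g,0,0)$.

Call a \emph{box} a set $(t_i,t_i']\times O_i\times\Omega_i$, where $O_i\subset D$ is a half-open dyadic cube and $\Omega_i\in\mathcal F_{t_i}$. Finite disjoint unions of boxes form a ring that approximates every predictable set in measure. We can therefore choose
\begin{itemize}
\item finitely many disjoint boxes, with union $S$,
\item points $(g_i,f_i,\kappa_i)\in\mathcal C$ with $g_i\ne0$,
\item smooth functions $0\le\phi_i\le1$ with compact support in the interior of $(t_i,t_i')\times O_i$,
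\end{itemize}
such that
\begin{equation}\label{approx}
\mu(\Theta\setminus S)\le\theta,\qquad\|\phi\,(g,f,\kappa)-(g^*,f^*,\kappa^*)\|\le\sqrt\theta .
\end{equation}
Here $\phi=\sum_i\one_{\Omega_i}\phi_i$, and $(g,f,\kappa)$ equals $(g_i,f_i,\kappa_i)$ on the $i$-th box and $0$ off $S$.

With $s_n=n(g\cdot x+\kappa\cdot B(t))$, define
\[
\chi_n=\one_S\,\chi(s_n),\qquad\tilde\chi_n=\chi_n-\theta\one_S,\qquad w_n=\phi\,W(s_n)/n,\qquad u_n=u_{\{\chi_n=1\}} .
\]
These fields are predictable, and $|w_n|\le1/n$. By Lemma \ref{layer},
\begin{equation}\label{wn}
\begin{aligned}
\nabla w_n&=\tilde\chi_n\phi g+O(1/n),\\
dw_n&=\big[\dv(\tilde\chi_n\phi f)-\tilde\chi_nf\cdot\nabla\phi+O(1/n)\big]dt+\tilde\chi_n\phi\kappa\,dB .
\end{aligned}
\end{equation}

On the $i$-th box, $\tilde\chi_n=|g_i|^{-2}g_i\cdot\nabla(W(s_n)/n)$. Integration by parts and density show that $\int_D\tilde\chi_n\psi\,dx\to0$ for each $\psi\in L^1(D)$, uniformly in $(t,\omega)$. In particular $\int_D\chi_n\,dx\le2\theta|D|$ for large $n$. Dominated convergence and the compactness of $L^2(D)\subset V^*$ then give
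\begin{equation}\label{lims}
\begin{gathered}
\int\chi_n\psi\,d\mu\to\theta\int_S\psi\,d\mu\qquad\text{for }\psi\in L^1(\mu),\\
\lim_n\|\chi_n\psi\|\le\sqrt\theta\|\psi\|,\quad\|\tilde\chi_n\psi\|_*\to0,\quad\lim_n\|\chi_n\psi\|_*\le C\theta\|\psi\|\qquad\text{for }\psi\in L^2(\mu).
\end{gathered}
\end{equation}

\emph{Step 2: the jumps.}
Choose a Borel set $\Xi\subset\R$ with $\nu(\Xi)<\infty$ and $\|\one_{\Xi^c}\Delta c\|\le\sqrt\theta$. Let $y_n$ solve
\[
dy_n=A_{u_n}y_n\,dt+\int_\Xi\tilde\chi_n\Delta c\;N(dt,d\zeta),\qquad y_n(0)=0,
\]
with zero boundary values. Almost surely $N$ has finitely many atoms $(\tau,\zeta)$ in $(0,T]\times\Xi$, and none with $\tau=T$. Pathwise, $y_n$ is the sum over these atoms of the solutions started at time $\tau$ from $\tilde\chi_n(\tau,\cdot)\Delta c(\tau,\cdot,\zeta)$. By Step 1 these initial values tend weakly to zero, so Lemma \ref{weak} applies to each summand. It also gives
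\[
\sup_t|y_n|_2^2+\int_0^T|\nabla y_n|_2^2\,dt\le C\Sigma^2,\qquad\Sigma=\int_0^T\!\!\int_\Xi|\Delta c|_2\,N(dt,d\zeta)\in L^2(P).
\]
By dominated convergence,
\begin{equation}\label{yn}
\|y_n\|\to0,\qquad\E|y_n(T)|_2^2\to0,\qquad\int|\ell||\nabla y_n|\,d\mu\to0 .
\end{equation}
For the last limit, argue pathwise and split the time integral of each summand at $\tau+\delta$. The later part tends to zero by Lemma \ref{weak}. The earlier part is at most $C\Sigma(\int_\tau^{\tau+\delta}|\ell|_2^2dt)^{1/2}$, which is small with $\delta$. An integrable majorant is $C\Sigma(\int_0^T|\ell|_2^2dt)^{1/2}$.

Since $\|\nabla w_n\|$ and $\|\nabla y_n\|$ are bounded in $n$, \eqref{Ibar} also gives
\begin{equation}\label{Iw}
\|\bar Iw_n\|+\|\bar Iy_n\|\to0 .
\end{equation}

\emph{Step 3: expansion of the state.}
Put $X_n=Y^{u_n}-\hat Y$ and $e_n=X_n-w_n-y_n$. From \eqref{X}, \eqref{wn} and $\alpha=f^*-\sigma(v)g^*$ we get
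\[
de_n=[A_{u_n}e_n+\dv F_n^0+F_n^1+\tilde a]dt+[F_n^2+\tilde b]dB+\int_\R[F_n^3+\tilde c]\tilde N(dt,d\zeta),
\]
where
\begin{align*}
F_n^0&=\chi_n\big[\sigma(v)(\phi g-g^*)-(\phi f-f^*)\big]-\theta\phi\,[\sigma(u_n)g-f]+O(1/n),\\
F_n^1&=\chi_n[a_0+\phi\beta(v)\cdot g]-\theta\phi\beta(u_n)\cdot g+I_{u_n}w_n+\tilde\chi_n\Big[f\cdot\nabla\phi-\int_\Xi\Delta c\,d\nu\Big]+O(1/n),\\
F_n^2&=\chi_n(\kappa^*-\phi\kappa)+\theta\phi\kappa,\\
F_n^3&=(\chi_n\one_{\Xi^c}+\theta\one_S\one_\Xi)\Delta c .
\end{align*}
By \eqref{approx}, \eqref{lims}, \eqref{Iw} and the choice of $\Xi$,
\[
\limsup_n\big(\|F_n^0\|+\|F_n^1\|_*+\|F_n^2\|+\|F_n^3\|\big)\le C\theta .
\]
Each of $\tilde a,\tilde b,\tilde c$ is the sum of a term bounded by $K|e_n|$ and a term bounded by $K|w_n+y_n|$. The latter tends to zero in $L^2$. So \eqref{energy}, \eqref{yn} and \eqref{Iw} give
\begin{equation}\label{en}
\limsup_n\Big(\|\nabla e_n\|+\|X_n\|+\|\bar IX_n\|+(\E|X_n(T)|_2^2)^{1/2}\Big)\le C\theta .
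\end{equation}

\emph{Step 4: the leading terms of the performance.}
For $u=u_n$, the first three terms in \eqref{id} are
\[
\int\chi_n\big[\Delta H(v)+\ell\cdot(\nabla w_n+\nabla y_n+\nabla e_n)+p\,\Delta I_vX_n\big]d\mu .
\]
Since $\chi_n\tilde\chi_n=(1-\theta)\chi_n$, \eqref{wn} and \eqref{lims} give
\[
\int\chi_n[\Delta H(v)+\ell\cdot\nabla w_n]\,d\mu\to\theta\int_S\Delta H(v)\,d\mu+\theta(1-\theta)\int\ell\cdot\phi g\,d\mu .
\]
By \eqref{approx} and $\ell\cdot g^*=\cE(v)$, this limit equals $\theta\int[\Delta H(v)+\cE(v)]d\mu+o(\theta)$ as $\theta\to0$. The term with $\nabla y_n$ tends to zero by \eqref{yn}. The other two terms are bounded by
\[
\|\chi_n\ell\|\,\|\nabla e_n\|+2K\|\chi_np\|\,\|\bar IX_n\|,
\]
whose upper limit is at most $C\theta^{3/2}$.

\emph{Step 5: the remainders.}
For each $\theta$, choose $n$ so large that $\int_D\chi_ndx\le2\theta|D|$ and that the limits and bounds in \eqref{en} and Step 4 hold up to an error $\theta^2$. Put $E_\theta=\{\chi_n=1\}$, $u=u_n$ and $X=X_n$. Then $\mu(E_\theta)\le C\theta$, $\|X\|\le C\theta$, and
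\[
R=X\int_0^1\big[H^0_y(\hat Y+sX,u)-H^0_y(\hat Y,\hat u)\big]ds .
\]
As $\theta\to0$, the integral tends to zero in measure, because $u=\hat u$ off $E_\theta$ and $H^0_y$ is continuous in $y$. It is bounded by $C(M+|p|+|q|+|r|_\nu+|\hat Y|+|X|)$, and the squares of these bounds are uniformly integrable. So the integral tends to zero in $L^2(\mu)$, and $\int|R|d\mu=o(\theta)$. The same argument at time $T$ gives $R_T=o(\theta)$.
\fproof

\noindent Proof of Theorem \ref{nec}.\quad
Apply Proposition \ref{var} with $G=\{\Delta H(v)+\cE(v)>0\}$. Local optimality forces $\mu(G)=0$. If the coefficients are continuous in the control, then so is $\Delta H(v)+\cE(v)$ a.e., by dominated convergence. It then suffices to use constant controls from a countable dense subset of $\U$.
\fproof

The theorem adds to the condition $\partial H/\partial u=0$ of \cite{DO2} even when $\U$ is convex and the data are smooth.

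\begin{coro}
Let $\U$ be an interval and let $\sigma$ be independent of the control. Suppose that the coefficients are continuous in $u$ and that $H,\beta,b$ are $C^2$ in $u$. If $\hat u$ is locally optimal, then a.e.\ on the set where $\hat u$ is interior to $\U$,
\[
\hat H_u=0\qquad\text{and}\qquad\hat H_{uu}+\sqrt2\,|p|\,|\sigma^{-1/2}\hat\beta_u|\,|\hat b_u|\le0 .
\]
In particular, if $H$ is affine in $u$, then $\hat u$ is an endpoint of $\U$ a.e.\ on $\{|p||\hat\beta_u||\hat b_u|>0\}$.
\end{coro}

\dproof
Here $\cE(v)=|p|\,|\sigma^{-1/2}\Delta\beta|\,|\Delta b|/\sqrt2$. Expand \eqref{main} to second order at $v=\hat u$.
\fproof

\section{Exactness of the coupling term}

Combining the two principles, we now show that the sign of $\Delta H+\cE$ decides where a thin switch from $\hat u$ to $v$ can be profitable. The control $\hat u$ need not be optimal.

\begin{theorem}\label{exact}
Assume (A1)--(A3). Let $\hat u,v\in\A$ and put $\mathcal K=\Delta H(v)+\cE(v)$.
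\begin{enumerate}
\item Every predictable set $G\subset\{\mathcal K>0\}$ of positive measure contains predictable sets $E$ with $\dist(u_E,\hat u)$ arbitrarily small and $j(u_E)>j(\hat u)$.
\item Suppose that (R) holds, that $k$ is concave in $y$, and that $H^0-\Lambda y^2$ is concave in $y$ for some constant $\Lambda$ and all control values. Let $\delta>0$. Then there are $\delta'>0$ and a predictable set $G\subset\{\mathcal K<0\}$ with $\mu(\{\mathcal K<0\}\setminus G)<\delta$ such that
\[
j(u_E)\le j(\hat u)\qquad\text{for every predictable }E\subset G\text{ with }\dist(u_E,\hat u)\le\delta'.
\]
\end{enumerate}
\end{theorem}

\dproof
Part 1 follows from Proposition \ref{var}.

For part 2, Lemma \ref{alg} provides a predictable field $\lambda^*$ with positive rational values such that $\Delta H(v)+\cE_{\lambda^*}(v)<0$ on $\{\mathcal K<0\}$. Approximating by boxes as in Proposition \ref{var}, we find multipliers $\lambda_n=1/n+\sum_ic_i\one_{\Omega_i}\phi_i$, with finitely many constants $c_i>0$, such that $\lambda_n\to\lambda^*$ a.e. Let $G_n$ be the subset of $\{\mathcal K<0\}$ on which
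\[
|\ell(v)|\le n\qquad\text{and}\qquad\Delta H(v)+\cE_{\lambda_n}(v)+\lambda_n\mathcal J_{1/n}(v)+\varrho(v)^2/n\le0 .
\]
The left side of the last inequality converges a.e.\ to $\Delta H(v)+\cE_{\lambda^*}(v)$. Hence $\mu(\{\mathcal K<0\}\setminus G_n)\to0$.

Take $G=G_n$ with $n$ large. Apply Theorem \ref{suff}(b) with $\A'=\{u_E:E\subset G\text{ predictable}\}$, $\lambda=\lambda_n$, $\eta=\varepsilon=1/n$ and $L=n^2$. Condition 3 holds on $E$ by construction, and off $E$ all the terms in \eqref{strict} vanish, as does $\ell$.
\fproof

Adding to $h$ a price for using $v$, independent of $y$, shifts $\Delta H(v)$ and leaves $\cE(v)$ unchanged. So, under the hypotheses of part 2, $\cE(v)$ is exactly the threshold for thin switches, whatever their shape and however they react to $B$ and $N$.

The theorem compares $\hat u$ with one alternative at a time. When several alternatives are mixed, Theorem \ref{suff} requires one multiplier that serves them all. We do not claim that such a common multiplier is necessary.

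\section{Examples}

Let $D=(0,\pi)$, $m=1$ and $0\in\U\subset[-1,1]$. Consider the equation
\[
dY=\Big[\frac12\frac{\partial^2Y}{\partial x^2}+u\frac{\partial Y}{\partial x}\Big]dt+u\,dB(t),
\]
with zero initial and boundary values. Take $k=y\sin x$ and $h=-c_0u^2$, where $c_0>0$. We examine the control $\hat u=0$, for which $\hat Y=0$ and (R) holds. Put $\psi(t,x)=e^{-(T-t)/2}\sin x$.

\subsection{Where an insider can profit from acting}

Let $Z=B(T_0)$ with $T_0>T$. Then $M$ is a Gaussian density, and $dM=M\Phi\,dB$ with $\Phi=(z-B(t))/(T_0-t)$. Equation \eqref{bspde} is solved by $p=M\psi$ and $q=M\Phi\psi$. Hence
\[
\Delta H(v)=M(\psi\Phi v-c_0v^2),\qquad\cE(v)=M\psi v^2 .
\]
Let $\U=\{0,1\}$. The Hamiltonian alone detects a profit only where $\psi\Phi>c_0$. By Theorem \ref{exact}, thin interventions are profitable on the larger region
\[
\psi(t,x)\Big(1+\frac{z-B(t)}{T_0-t}\Big)>c_0 ,
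\]
and this region is exact in the sense of that theorem.

\subsection{A strict maximizer of the Hamiltonian which is not optimal}

Now let $Z$ be independent of $\mathcal F_T$, so that we may normalize $M=1$. Let $\U=[-1,1]$. Then $p=\psi$, $q=0$ and $\Delta H(v)=-c_0v^2$.

For every $c_0>0$, the control $\hat u=0$ strictly maximizes the Hamiltonian and satisfies $\partial H/\partial u=0$. Since $H$ and $k$ are affine in the state, Peng's second order adjoint equation has zero data, so his correction term vanishes. Moreover $\E Y^u=0$ for every deterministic $u(t,x)$. Thus $\hat u$ is optimal among deterministic controls, which include all deterministic laminates. Nevertheless:
\begin{itemize}
\item If $c_0<1$, then $\hat u$ is not even locally optimal, for any $T$. Indeed, $\Delta H(v)+\cE(v)=(\psi-c_0)v^2$ is positive near $(T,\pi/2)$ for $v\ne0$, and Theorem \ref{nec} applies.
\item If $c_0>1$, then $\hat u$ is locally optimal for every $T$, and optimal for small $T$. Indeed, $\cE_1(v)=\frac12(\psi^2+1)v^2\le v^2$ and $\varrho(v)^2=v^2$. So Theorem \ref{suff} applies with $\A'=\A$, $\lambda=1$, $\Lambda=0$, $\varepsilon=\infty$ and $\eta=c_0-1$.
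\end{itemize}

\begin{thebibliography}{9999}

\bibitem[ATZ]{ATZ} N. Agram, I. Turpin and E. Zougar: Spatially controlled evolution of composite materials via stochastic partial differential equations. arXiv:2502.15351 (2025).

\bibitem[AZ]{AZ} N. Agram and E. Zougar: Nonzero-sum stochastic differential games for controlled convection-diffusion SPDEs. arXiv:2604.02998 (2026).

\bibitem[D\O1]{DO1} O. Draouil and B. \O ksendal: A Donsker delta functional approach to optimal insider control and applications to finance. Commun. Math. Stat. 3 (2015), 365--421.

\bibitem[D\O2]{DO2} O. Draouil and B. \O ksendal: Optimal insider control of stochastic partial differential equations. arXiv:1607.00197 (2016).

\bibitem[DM]{DM} K. Du and Q. Meng: A maximum principle for optimal control of stochastic evolution equations. SIAM J. Control Optim. 51 (2013); arXiv:1206.3649.

\bibitem[FHT]{FHT} M. Fuhrman, Y. Hu and G. Tessitore: Stochastic maximum principle for optimal control of SPDEs. Appl. Math. Optim. 68 (2013); arXiv:1302.0286.

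\bibitem[G]{G} I. Gy\"ongy: On stochastic equations with respect to semimartingales III. Stochastics 7 (1982), 231--254.

\bibitem[GK]{GK} I. Gy\"ongy and N. V. Krylov: On stochastic equations with respect to semimartingales II. It\^o formula in Banach spaces. Stochastics 6 (1982), 153--173.

\bibitem[K]{K} V. F. Krotov: Global Methods in Optimal Control Theory. Marcel Dekker 1996.

\bibitem[L]{L} H. Lou: Optimality conditions for semilinear parabolic equations with controls in leading term. ESAIM Control Optim. Calc. Var. 17 (2011), 975--994.

\bibitem[LY]{LY} H. Lou and J. Yong: Optimality conditions for semilinear elliptic equations with leading term containing controls. SIAM J. Control Optim. 48 (2009), 2366--2387.

\bibitem[P]{P} S. Peng: A general stochastic maximum principle for optimal control problems. SIAM J. Control Optim. 28 (1990), 966--979.

\bibitem[SW]{SW} W. Stannat and L. Wessels: Peng's maximum principle for stochastic partial differential equations. SIAM J. Control Optim. 59 (2021); arXiv:2105.05194.

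\bibitem[T]{T} L. Tartar: The General Theory of Homogenization. A Personalized Introduction. Springer 2009.

\bibitem[W]{W} D. Wachsmuth: Control in the coefficients of an elliptic differential operator: topological derivatives and Pontryagin maximum principle. arXiv:2405.04204 (2024).

\bibitem[Z]{Zh} X. Y. Zhou: On the necessary conditions of optimal controls for stochastic partial differential equations. SIAM J. Control Optim. 31 (1993), 1462--1478.

\end{thebibliography}
\end{document}
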